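# Tight Size Bounds for Linear and Semidefinite Formulations of Maxiance-Regularized DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual distributionally robust optimization (DRO) model of Jin, Laeven and Lam regularizes the maxiance, or Gini mean difference, where $\phi$-divergence DRO regularizes the variance. For $n$ equally weighted observations, penalization parameter $\delta$ and approximation error $\epsilon$, their reformulation has size at least of order $n\sqrt{\delta/\epsilon}$. We determine how far this can be reduced by formulations that take the vector of losses as input and have error at most $\epsilon$ on $[0,1]^n$. For bounded $\delta$ and a fixed divergence that is smooth at $1$ with $\phi''(1)>0$, the smallest number of variables, slacks included, is

$$\Theta\big(n\log(16+\min\{n,\delta/\epsilon\})\big).$$

A linear program attains this bound. Second-order cones, semidefinite cones (counted by their entries) and binary variables do not improve it. Exponential and power cones can save at most the logarithm of the logarithmic factor. Since the canonical $\phi$-divergence models have exact conic formulations of size $O(n)$, dual DRO needs larger formulations whenever $n$ and $\delta/\epsilon$ both grow.

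## 1 Introduction

Consider the stochastic optimization problem

$$\min_{\mathbf x\in\mathcal X}\ \mathbb E_{\mathbb P_0}[l(\mathbf x,\boldsymbol\xi)], \tag{1}$$

where $\mathbb P_0$ is known only through observations $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$. DRO models that reweight the observations replace the objective of (1) by a convex function of the loss vector $\mathbf z=(l(\mathbf x,\boldsymbol\xi_i))_{i=1}^n$. In $\phi$-divergence DRO, or *primal* DRO, this function is close to the sample mean plus a multiple of the standard deviation [Duchi and Namkoong, 2019]. Jin, Laeven and Lam [n.d.], henceforth JLL, introduced a *dual* DRO model in which the standard deviation is replaced by the maxiance

$$\overline{\mathtt m}(\mathbf z)=\frac1{n^2}\sum_{i<j}|z_i-z_j|. \tag{2}$$

They argue that this makes the model less sensitive to outliers and leaves it as tractable as the primal one.

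The available reformulations of the two models differ in size. For the canonical divergences, primal DRO is exactly a conic program of size $O(n)$ [Ben-Tal et al., 2013]. For dual DRO, Theorem 4 of JLL approximates a distortion function by $K$ affine pieces and gives a program of size $O(nK)$. A uniform error $\epsilon$ at penalization parameter $\delta$ requires $K$ to be at least of order $\sqrt{\delta/\epsilon}$. We ask how much of this difference can be removed, using any of the cones that are available to the primal model.

There is some reason to expect that all of it can. If $\mathbf z\in[0,1]^n$ has empirical distribution function $F$, then $\overline{\mathtt m}(\mathbf z)=\int_0^1F(1-F)$, and completing the square gives

$$\overline{\mathtt m}(\mathbf z)=\frac1{12}+\frac1n\sum_{i=1}^n\Big(z_i-\frac12\Big)^2-\int_0^1(F(s)-s)^2\,\mathrm ds. \tag{3}$$

When $\mathbf z$ is uniform on the cube, the integral in (3) has mean $1/(6n)$. So a single second-order cone reproduces the maxiance to within $O(1/n)$ on most of the cube. In particular, counting the linear pieces that an approximation needs says nothing about conic formulations. We show that the real obstruction comes from loss vectors with many ties.

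Write $L_n(s)=\log(16+\min\{n,s\})$. For bounded $\delta$ and a fixed divergence that is smooth at $1$ with $\phi''(1)>0$, our results are the following.

- We construct a linear program of size $O(nL_n(\delta/\epsilon))$ that represents the dual DRO objective to within $\epsilon$ on $[0,1]^n$. It replaces the factor $K$ by $\log K$, using an approximation whose slopes are equally spaced.

- We prove a matching lower bound. It holds for linear, second-order cone and semidefinite formulations, with arbitrary real coefficients and with binary variables.

- When exponential and power cones are also allowed, we prove the lower bound $\Omega(nL/\log L)$, where $L=L_n(\delta/\epsilon)$. This covers the cones used by primal DRO with the Kullback–Leibler (KL) divergence. It also implies that no model of size $O(n)$ over these cones has the maxiance as its first-order regularizer, uniformly on $[0,1]^n$.

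The lower bounds concern formulations that, like that of JLL, access the decision problem only through the loss vector. They are bounds on size, and not on the running time for a particular instance of (1).

We now discuss earlier work. Linear programs of size $O(nK)$ or $O(n^2)$ for distortion risk measures appear in Acerbi and Simonetti [2002], Bertsimas and Brown [2009] and Jin et al. [2025]. The last of these supplies the reformulation used by JLL. The closest result to ours is that of Goemans [2015]. He showed that sorting networks give an exact linear formulation of the permutahedron of size $O(n\log n)$, and that no exact linear formulation is of smaller order; see also Kaibel and Pashkovich [2011]. His construction applies to dual DRO, so the best previous size was of order $n\min\{\log n,\sqrt{\delta/\epsilon}\}$ for $\epsilon\le\delta$. For $\delta/\epsilon=\log^2n$ this is $n\log n$, whereas the optimum turns out to be $n\log\log n$.

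Exact semidefinite formulations of a polytope can be bounded below in terms of its number of vertices [Fawzi et al., 2022, Bhardwaj, 2026]. Such counts do not apply to approximations, which need not be polyhedral. Ben-Tal and Nemirovski [2001] showed that approximating the Euclidean norm by a linear program takes size $\Theta(n\log(1/\epsilon))$. Thus the standard deviation also costs a logarithmic factor in a linear program. Curved cones remove that factor, and our lower bounds show that they cannot do so for the maxiance. The tools that we borrow are credited where they are used.

Section 2 defines the model and the formulations. Section 3 gives the linear program, and Section 4 the lower bounds. Section 5 applies them to dual DRO, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Distortion Risk Measures and Dual DRO

A concave distortion function is a concave, non-decreasing $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. Let $z_{[1]}\ge\dots\ge z_{[n]}$ be the ordered entries of $\mathbf z\in\mathbb R^n$. Under the empirical distribution, the distortion risk measure of $\mathbf z$ is

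$$\rho_h(\mathbf z)=\frac1n\sum_{i=1}^na_iz_{[i]},\qquad a_i=n\Big(h\big(\tfrac in\big)-h\big(\tfrac{i-1}n\big)\Big). \tag{4}$$

It is convex, non-decreasing and permutation invariant. For $h(p)=2p-p^2$ it equals $\bar z+\overline{\mathtt m}(\mathbf z)$, where $\bar z$ is the sample mean.

Let $\phi:[0,\infty)\to[0,\infty]$ be convex with $\phi(1)=0$. We assume throughout that $\phi$ is twice continuously differentiable near $1$ and that $\phi''(1)>0$. By identity (13) of JLL, the dual DRO objective with parameter $\delta>0$ is a positive multiple of $\rho_{h_\delta}$, where

$$h_\delta(p)=\frac{f(\delta p)}{f(\delta)},\qquad f(y)=\inf_{s\ge0}\{ys+\phi(s)\}. \tag{5}$$

We work with this normalized objective.

Our upper bound depends on the range of slopes $\nu(h)=h'(0)-h'(1)$, where the derivatives are one-sided. Our lower bounds need curvature on some interval.

**Assumption 1.** There are $\mu>0$, $\Lambda\ge1$ and a closed interval $I\subset[0,1]$ of length $\lambda>0$ on which $h$ is twice continuously differentiable with $\mu\le-h''\le\Lambda\mu$.

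**Proposition 1.** *Fix $\phi$ and $\bar\delta>0$. There are $\lambda,\Lambda,C$, depending only on $\phi$ and $\bar\delta$, such that for all $\delta\in(0,\bar\delta]$ the function $h_\delta$ satisfies Assumption 1 with $\mu=\delta/(2\phi''(1))$, and $\nu(h_\delta)\le C\delta$.*

### 2.2 Formulations and Their Size

**Definition 1.** A *formulation of size $N$* has $N$ scalar variables: the losses $\mathbf z\in\mathbb R^n$, an objective variable $t$, and auxiliary variables. It has any finite number of linear equations, with arbitrary real coefficients and constant terms. In addition, disjoint groups of auxiliary variables may be constrained to lie in sets of the following kinds:

(a) the half-line $[0,\infty)$;

(b) the set $\{0,1\}$, a second-order cone, or a cone of positive semidefinite matrices, where a matrix of order $r$ counts as $r(r+1)/2$ variables;

(c) the exponential cone $\operatorname{cl}\{(u,v,w):v,w>0,\ u\le v\log(w/v)\}$, or a power cone $\{(u,v,w):v,w\ge0,\ |u|\le v^{1-\alpha}w^\alpha\}$ with any real $\alpha\in(0,1)$.

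The formulation is *linear* if it uses only (a), and *algebraic* if it uses only (a) and (b). Its value $V(\mathbf z)$ is the infimum of $t$ over the feasible points with the given $\mathbf z$. It is an *$\epsilon$-formulation* of $\rho_h$ if $|V-\rho_h|\le\epsilon$ on $[0,1]^n$.

Each linear inequality costs one slack variable, so $N$ also accounts for the inequalities. The case $\epsilon=0$ is allowed.

For comparison, the primal DRO objective with radius $r>0$ equals

$$\inf_{\eta\in\mathbb R,\ \gamma\ge0}\Big\{\eta+\gamma r+\frac1n\sum_{i=1}^n\gamma\phi^*\Big(\frac{z_i-\eta}{\gamma}\Big)\Big\}, \tag{6}$$

where $\phi^*$ is the convex conjugate [Ben-Tal et al., 2013]. Each summand needs one small second-order cone for the $\chi^2$-divergence, and one exponential cone for the KL-divergence. Both models therefore have exact formulations of size $O(n)$, and the first is algebraic.

**Further Notations.** We write $[n]=\{1,\dots,n\}$ and $s/0=\infty$. Logarithms are natural, so $\log L_n(s)>1$ for all $s\ge0$.

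## 3 A Smaller Linear Program

Our construction needs a piecewise-linear distortion whose slope drops by the same amount at every kink.

**Proposition 2.** *Let $h$ be a concave distortion function with $0<\nu=\nu(h)<\infty$, and let $K\ge1$ be an integer. There are $0\le b_1\le\dots\le b_K\le1$ such that*

$$h^K(p)=h'(1)p+\frac\nu K\sum_{j=1}^K\min\{p,b_j\}$$

*is a concave distortion function and*

$$\rho_h(\mathbf z)\le\rho_{h^K}(\mathbf z)\le\rho_h(\mathbf z)+\frac{2\nu}K\,\overline{\mathtt m}(\mathbf z)\qquad\text{for all }\mathbf z\in\mathbb R^n. \tag{7}$$

Applying the formula of Rockafellar and Uryasev [2000] to each kink gives

$$\rho_{h^K}(\mathbf z)=h'(1)\bar z+\frac\nu K\min_{\boldsymbol\theta\in\mathbb R^K}\Big\{\sum_{j=1}^K(b_j-1)\theta_j+\frac1n\sum_{i=1}^n\sum_{j=1}^K\max\{z_i,\theta_j\}\Big\}. \tag{8}$$

The minimum is attained at the non-increasing vector $\theta_j=z_{[\max\{1,\lceil nb_j\rceil\}]}$. One variable for each term of the double sum would give size $O(nK)$.

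To avoid this, we use the relaxed sorting networks of Goemans [2015]. Take a network that sorts into non-increasing order. Replace each comparator, with inputs $(a,b)$ and outputs $(a',b')$, by

$$a'+b'=a+b,\qquad a'\ge a,\qquad a'\ge b.$$

We write $\mathbf v\rightarrowtail\mathbf w$ for the resulting linear system with input $\mathbf v$ and output $\mathbf w$. For a vector $\mathbf v$ of any length $m$, put

$$G(\mathbf v)=\sum_{i<j}\max\{v_i,v_j\},\qquad W(\mathbf v)=\sum_{i=1}^m(m-i)v_i .$$

Then $W\le G$, with equality on non-increasing vectors. Writing $(\mathbf y,\boldsymbol\theta)$ for the concatenation, we have

$$\sum_{i,j}\max\{y_i,\theta_j\}=G(\mathbf y,\boldsymbol\theta)-G(\mathbf y)-G(\boldsymbol\theta). \tag{9}$$

The two subtracted terms become linear once their arguments are sorted. Moreover, the double sum in (8) splits over blocks of observations, so no network needs more than $2K$ inputs.

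**Theorem 1.** *In the setting of Proposition 2, let $K\le n$, and partition $[n]$ into $\lceil n/K\rceil$ blocks $B$ of size at most $K$. For every $\mathbf z\in\mathbb R^n$, $\rho_{h^K}(\mathbf z)$ is the optimal value of*

$$\begin{aligned}\min\quad&h'(1)\bar z+\frac\nu K\sum_{j=1}^K(b_j-1)\theta_j+\frac{\nu}{Kn}\sum_B\big(W(\mathbf w^B)-W(\mathbf y^B)-W(\boldsymbol\theta)\big)\\ \text{s.t.}\quad&\mathbf z_B\rightarrowtail\mathbf y^B,\qquad(\mathbf y^B,\boldsymbol\theta)\rightarrowtail\mathbf w^B,\qquad w^B_1\ge w^B_2\ge\cdots\qquad\text{for all }B.\end{aligned} \tag{10}$$

*With the sorting networks of Ajtai et al. [1983], this program has size $O(n\log(2K))$. Moreover, for every $\epsilon\ge0$, $\rho_h$ has a linear $\epsilon$-formulation of size $O(nL_n(\nu/\epsilon))$. The implied constants are absolute.*

To optimize over decisions, one treats $\mathbf z$ as a variable and adds the constraints $\mathbf x\in\mathcal X$ and $z_i\ge l(\mathbf x,\boldsymbol\xi_i)$. The guarantee (7) needs no bound on the losses.

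The networks of Ajtai et al. have very large constants, but those of Batcher [1968] can be used in their place. The proof shows that the second network in (10) only has to merge two sorted lists. If $K=2^r\ge2$ divides $n$, Batcher's networks use $(r^2+3r+4)K/4$ comparators per block. For $K=64$, program (10) then has fewer than $31n$ inequalities, against $128n$ for the direct linearization of (8).

## 4 Lower Bounds on the Size of Formulations

### 4.1 Algebraic Formulations

Second-order cones, semidefinite cones and binary variables cannot improve the order of the bound in Theorem 1.

**Theorem 2.** *Let $h$ be a concave distortion function that satisfies Assumption 1. There is $c>0$, depending only on $\lambda$ and $\Lambda$, such that for all $n\ge1$ and $\epsilon\ge0$, every algebraic $\epsilon$-formulation of $\rho_h$ has size*

$$N\ge c\,n\,L_n(\mu/\epsilon).$$

As (3) suggests, the proof subtracts a quadratic function from $\rho_h$. After some of the losses are fixed, the difference has $K^{\Omega(n)}$ local minima, at which the remaining losses are tied in $K$ clusters. For an exact formulation, these minima give distinct connected components of a semialgebraic set. One could then apply the bound of Milnor [1964], in the manner of Ben-Or [1983].

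An error $\epsilon$ can join these components, because moving one loss changes the difference by only $O(1/n)$. We show that it still cannot allow many losses to be displaced at the same time. This lets us count components on coordinate subspaces, using an argument about faces of boxes that goes back to Vitushkin's theory of variations [see Yomdin and Comte, 2004].

### 4.2 Exponential and Power Cones

The numerical experiments of JLL use the KL-divergence, whose primal model needs exponential cones. Milnor's bound does not apply to these. Nevertheless, nearly all of Theorem 2 survives.

**Theorem 3.** *Let $h$ be a concave distortion function that satisfies Assumption 1. There is $c>0$, depending only on $\lambda$ and $\Lambda$, such that for all $n\ge1$ and $\epsilon\ge0$, every $\epsilon$-formulation of $\rho_h$ has size*

$$N\ge c\,n\,\frac{L_n(\mu/\epsilon)}{\log L_n(\mu/\epsilon)}.$$

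The proof replaces each cone of type (c) by a short system of quadratic equations. Convex approximations of the logarithm are known [Fawzi et al., 2019], but our counting argument does not need convexity. We can therefore use the faster arithmetic–geometric mean iteration [Brent, 1976, Borwein and Borwein, 1987].

The remaining difficulty is that the coefficients of a formulation are unrestricted, so a small error in one cone could be amplified arbitrarily. We avoid this by approximating each cone from the inside and moving the relevant feasible points slightly towards an analytic center. The optimality condition of that center, familiar from interior-point methods [Nesterov and Nemirovskii, 1994], bounds the total precision required.

## 5 Consequences for Dual DRO Models

Proposition 1 and Theorems 1–3 together give our main result.

**Corollary 1.** *Fix $\phi$ and $\bar\delta>0$. Let $n\ge1$, $\delta\in(0,\bar\delta]$, $\epsilon\ge0$ and $L=L_n(\delta/\epsilon)$. The smallest linear and the smallest algebraic $\epsilon$-formulation of the dual DRO objective $\rho_{h_\delta}$ both have size $\Theta(nL)$. Every $\epsilon$-formulation has size $\Omega(nL/\log L)$. The constants depend only on $\phi$ and $\bar\delta$.*

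Table 1 shows the case $\epsilon=0$. The same orders hold whenever $\epsilon\le\delta n^{-a}$ for a fixed $a>0$.

| Divergence | Formulations allowed | Primal DRO | Dual DRO |
|---|---|---|---|
| $\chi^2$ | algebraic | $\Theta(n)$ | $\Theta(n\log n)$ |
| KL | all of Definition 1 | $\Theta(n)$ | $\Omega(n\log n/\log\log n)$ and $O(n\log n)$ |

Table 1: Size of the smallest exact formulation.

The statistical theory of JLL rests on a first-order expansion of the objective, with $\delta$ of order $n^{-1/2}$. One might hope that some other model has the same expansion and a formulation of size $O(n)$. This is impossible if the expansion is to hold uniformly over bounded loss vectors, as it does for dual DRO by a Taylor expansion of (5).

**Corollary 2.** *Let $\gamma_n>0$. Suppose that formulations of size $N_n$ have values $V_n$ satisfying*

$$\sup_{\mathbf z\in[0,1]^n}\big|V_n(\mathbf z)-\bar z-\gamma_n\overline{\mathtt m}(\mathbf z)\big|=o(\gamma_n). \tag{11}$$

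*Then $N_n/n\to\infty$. Conversely, if $N_n/n\to\infty$, then (11) is achieved by linear formulations that have size at most $N_n$ for all large $n$.*

## 6 Conclusion

For a smooth divergence and bounded $\delta$, the dual DRO objective on $n$ equally weighted losses in $[0,1]$ can be represented to within $\epsilon$ by a linear program of size $O(nL_n(\delta/\epsilon))$. No algebraic formulation is of smaller order. Measured by formulation size, replacing the variance by the maxiance therefore costs a logarithmic factor. This is much less than in the reformulation of JLL, but it cannot be reduced to a constant.

Three questions remain open. We do not know whether the factor $\log L$ in Theorem 3 can be removed. We do not know whether size $O(n\log K)$ is attainable exactly for $K$ affine pieces with arbitrary slopes. Finally, our lower bounds count the entries of semidefinite blocks, and they do not determine the smallest possible matrix order.

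# Appendix

## EC.1 Proofs

A *quadratic set of size $M$* is a coordinate projection of the common zero set, in $\mathbb R^M$, of finitely many polynomials of degree at most two. An inequality $q\ge0$ of degree at most two can be imposed with one extra variable, as $q=a^2$. We use the following case of Theorem 2 of Milnor [1964]: *the common zero set in $\mathbb R^M$ of any number of polynomials of degree at most two has at most $2\cdot3^{M-1}$ connected components.* The same bound holds for its projections.

**Proof of Proposition 1.** The function $f$ is concave and non-decreasing, with $f(0)=0$. For $y$ near $0$, the infimum in (5) is attained at the solution $s(y)$ of $\phi'(s)=-y$. Hence $f'(y)=s(y)$ and $f''(y)=-1/\phi''(s(y))$, with $s(0)=1$. Choose $y_0\in(0,\bar\delta]$ such that

$$\frac1{2\phi''(1)}\le-f''\le\frac2{\phi''(1)}\quad\text{on }[0,y_0].$$

By concavity, $1\le\delta/f(\delta)\le\bar\delta/f(\bar\delta)$. Since $-h_\delta''(p)=-\delta^2f''(\delta p)/f(\delta)$, Assumption 1 holds on $I=[0,y_0/\bar\delta]$ with the stated $\mu$ and with $\Lambda=4\bar\delta/f(\bar\delta)$.

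Next, $\nu(h_\delta)=(1-f'(\delta))\delta/f(\delta)$, where $f'(\delta)$ is the left derivative. The factor $1-f'(\delta)$ is at most $2\delta/\phi''(1)$ if $\delta\le y_0$, and at most $1\le\delta/y_0$ otherwise. □

**Proof of Proposition 2.** For $j=0,\dots,K$, put

$$\sigma_j=h'(0)-j\nu/K,\qquad c_j=\max_{p\in[0,1]}\{h(p)-\sigma_jp\}.$$

Then $c_0=0$. As a function of the slope, this maximum is convex, non-increasing and $1$-Lipschitz. Hence the numbers $b_j=(c_j-c_{j-1})K/\nu$ lie in $[0,1]$ and are non-decreasing in $j$. Since

$$\sigma_jp+c_j=h'(1)p+\frac\nu K\big(b_1+\dots+b_j+(K-j)p\big),$$

we get $h^K(p)=\min_j\{\sigma_jp+c_j\}\ge h(p)$.

Fix $p$, and choose a supergradient $\sigma$ of $h$ at $p$ and an index $j$ with $\sigma_j\le\sigma\le\sigma_{j-1}$. Bounding $h$ by its supporting line at $p$ gives

$$\sigma_jp+c_j\le h(p)+(\sigma-\sigma_j)(1-p),\qquad\sigma_{j-1}p+c_{j-1}\le h(p)+(\sigma_{j-1}-\sigma)p.$$

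Thus

$$0\le h^K(p)-h(p)\le\frac\nu K\min\{p,1-p\}\le\frac{2\nu}Kp(1-p).$$

In particular, $h^K(0)=0$ and $h^K(1)=1$. Now (7) follows from the identities

$$\rho_h(\mathbf z)=z_{[n]}+\sum_{i<n}h\big(\tfrac in\big)(z_{[i]}-z_{[i+1]}),\qquad\overline{\mathtt m}(\mathbf z)=\sum_{i<n}\tfrac in\big(1-\tfrac in\big)(z_{[i]}-z_{[i+1]}).\qquad\square$$

**Proof of Theorem 1.** In a relaxed comparator, $(a,b)$ is a convex combination of $(a',b')$ and $(b',a')$. By induction along the network,

$$\mathbf v\rightarrowtail\mathbf w\quad\Longrightarrow\quad\Phi(\mathbf v)\le\Phi(\mathbf w)\ \text{ for every convex, permutation invariant }\Phi. \tag{EC.1}$$

Consider a feasible point of (10). Since $\mathbf w^B$ is non-increasing, (EC.1) gives $W(\mathbf w^B)=G(\mathbf w^B)\ge G(\mathbf y^B,\boldsymbol\theta)$. Using $W\le G$, then (9), and then (EC.1) again,

$$W(\mathbf w^B)-W(\mathbf y^B)-W(\boldsymbol\theta)\ge\sum_{i,j}\max\{y^B_i,\theta_j\}\ge\sum_{i\in B}\sum_{j}\max\{z_i,\theta_j\}.$$

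By (8), the objective is at least $\rho_{h^K}(\mathbf z)$. Equality holds throughout if $\boldsymbol\theta$ is a non-increasing minimizer in (8) and every comparator outputs the maximum and the minimum of its inputs.

Ajtai et al. [1983] give sorting networks on $m$ inputs with $O(m\log m)$ comparators. Each block therefore contributes $O(K\log(2K))$ to the size, and there are at most $2n/K$ blocks.

For the last claim, suppose first that $\nu/\epsilon\le n$, and take $K=\lceil\nu/\epsilon\rceil$. Since $\overline{\mathtt m}\le1/4$ on $[0,1]^n$, the error in (7) is at most $\epsilon$. Otherwise, use the formulation of Goemans [2015]: minimize $\frac1n\sum_ia_iw_i$ subject to $\mathbf z\rightarrowtail\mathbf w$ and $w_1\ge\dots\ge w_n$. It is exact by (EC.1) and has size $O(n\log(2n))$. □

**Proof of Theorem 2.** Put

$$c_1=2^{-8}\lambda^{3/2}\Lambda^{-1/2},\qquad K=\Big\lfloor c_1\sqrt{\min\{n,\mu/\epsilon\}}\Big\rfloor.$$

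If $K<3600$, then $L_n(\mu/\epsilon)$ is bounded in terms of $\lambda$ and $\Lambda$, and $N>n$ proves the claim. We therefore assume $K\ge3600$. Then $\log K$ and $L_n(\mu/\epsilon)$ agree up to factors depending only on $\lambda$ and $\Lambda$.

*Step 1: Test vectors.* We have $K\le\lambda n/4$. Let $k=\lfloor\lambda n/(4K)\rfloor\ge1$ and $m=kK$, so that $\lambda n/8\le m\le\lambda n/4$.

At least $\lambda n-2\ge2m$ consecutive indices $i$ satisfy $[\frac{i-1}n,\frac in]\subset I$. Choose such indices $i_0+1,\dots,i_0+2m$. For two neighbors among them, Assumption 1 gives

$$\mu/n\le a_i-a_{i+1}\le\Lambda\mu/n. \tag{EC.2}$$

Divide these indices into consecutive groups $J_1,\dots,J_K$ of size $2k$, and let $\bar a_j$ be the average of $a_i$ over $J_j$. Define

$$\omega=\Lambda\mu,\qquad s_j=\frac14+\frac{\bar a_j-\bar a_K}{\omega},\qquad\beta=\frac{k}{2n\Lambda},\qquad\Delta=\frac{\omega\beta^2m}{4n}.$$

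By (EC.2), $s_j\in[\frac14,\frac34]$ and $s_j-s_{j+1}\ge4\beta$. Also,

$$\frac{\lambda}{16\Lambda K}\le\beta\le\frac18,\qquad\Delta=\frac{\mu m^3}{16\Lambda n^3K^2}\ge\frac{\mu\lambda^3}{2^{13}\Lambda K^2}\ge8\epsilon. \tag{EC.3}$$

Fix $i_0$ of the losses at $1$, fix $n-i_0-2m$ of them at $0$, and fix $k$ of them at each value $s_j$. Denote the remaining $m$ losses by $\mathbf y$, and the full loss vector by $\mathbf z(\mathbf y)$.

Call a map $\pi:[m]\to[K]$ *balanced* if it takes each value exactly $k$ times. For such a map, put

$$\mathbf y^\pi=(s_{\pi(i)})_{i\in[m]},\qquad Q_\pi=\mathbf y^\pi+[-\beta,\beta]^m.$$

These boxes are pairwise disjoint, and $\mathbf z(\mathbf y)\in[0,1]^n$ on each of them. Their number is

$$\frac{m!}{(k!)^K}\ge\frac{(m/e)^m}{k^m}=\Big(\frac Ke\Big)^m. \tag{EC.4}$$

*Step 2: Growth inside a box.* Define

$$P(\mathbf y)=\Big(\bar a_K-\frac\omega4\Big)\sum_iy_i+\frac\omega2\sum_iy_i^2,\qquad\Gamma(\mathbf y)=n\rho_h(\mathbf z(\mathbf y))-P(\mathbf y).$$

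By permutation invariance, $R_0=\rho_h(\mathbf z(\mathbf y^\pi))$ and $\Gamma_0=\Gamma(\mathbf y^\pi)$ do not depend on $\pi$. We claim that

$$\Gamma(\mathbf y^\pi+\mathbf d)\ge\Gamma_0+\frac{\omega\beta}2\|\mathbf d\|_1\qquad\text{whenever }\|\mathbf d\|_\infty\le\beta. \tag{EC.5}$$

The $2k$ losses near $s_j$ occupy the ranks $J_j$. Their displacements from $s_j$ form a vector $\mathbf v\in\mathbb R^{2k}$, which consists of $k$ zeros and the $d_i$ with $\pi(i)=j$. By (EC.2), the $r$-th weight in $J_j$ can be written as

$$\bar a_j+\frac\mu n\Big(k+\frac12-r\Big)+e_r,$$

where the $e_r$ are non-increasing and sum to zero. Chebyshev's sum inequality gives $\sum_re_rv_{[r]}\ge0$. Moreover,

$$\sum_{r=1}^{2k}\Big(k+\frac12-r\Big)v_{[r]}=\frac12\sum_{r<r'}|v_r-v_{r'}|\ge\frac k2\sum_{i:\pi(i)=j}|d_i|,$$

where we kept only the pairs made of one fixed and one free loss. Summing over $j$ and using $\mu k/(2n)=\omega\beta$, we obtain

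$$n\rho_h(\mathbf z(\mathbf y^\pi+\mathbf d))-nR_0\ge\sum_i\bar a_{\pi(i)}d_i+\omega\beta\|\mathbf d\|_1.$$

On the other hand, the definition of $s_j$ gives

$$P(\mathbf y^\pi+\mathbf d)-P(\mathbf y^\pi)=\sum_i\bar a_{\pi(i)}d_i+\frac\omega2\|\mathbf d\|_2^2.$$

Since $\|\mathbf d\|_2^2\le\beta\|\mathbf d\|_1$, this proves (EC.5).

*Step 3: Counting components.* Let $\mathcal B\subset\mathbb R^m\times\mathbb R$ be a union of $U$ quadratic sets, each of size at most $M$. Suppose that:

(i) if $(\mathbf y,t)\in\mathcal B$ and $\mathbf y$ lies in some $Q_\pi$, then $t\ge\rho_h(\mathbf z(\mathbf y))-\Delta/4$;

(ii) for each balanced $\pi$, there is $(\mathbf y,t)\in\mathcal B$ with $\mathbf y\in Q_\pi$ and $nt-P(\mathbf y)\le\Gamma_0+n\Delta/2$.

We claim that

$$2U\,3^{M}\ge K^{m/4}. \tag{EC.6}$$

Consider the set

$$A=\{\mathbf y:\ (\mathbf y,t)\in\mathcal B\text{ and }nt-P(\mathbf y)\le\Gamma_0+n\Delta/2\text{ for some }t\}.$$

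By (ii), it meets every box. Call coordinate $i$ of a point $\mathbf y\in Q_\pi$ *extreme* if $|y_i-y_i^\pi|=\beta$. By (i), we have $\Gamma\le\Gamma_0+3n\Delta/4$ on $A\cap Q_\pi$. By (EC.5), a point with at least $m/2$ extreme coordinates has $\Gamma\ge\Gamma_0+n\Delta$. So every point of $A\cap Q_\pi$ has fewer than $m/2$ extreme coordinates.

For each $\pi$, choose a point of $A\cap Q_\pi$ with as many extreme coordinates as possible. Let $F_\pi$ be the affine subspace obtained by fixing those coordinates at their values. Let $C_\pi$ be the connected component of $A\cap F_\pi$ that contains the chosen point.

Points on the relative boundary of $Q_\pi\cap F_\pi$ in $F_\pi$ have an additional extreme coordinate, so they are not in $A$. By connectedness, $C_\pi\subset Q_\pi$. Since the boxes are disjoint, the pairs $(F_\pi,C_\pi)$ are all distinct.

Each $F_\pi$ fixes fewer than $m/2$ coordinates, each at one of the $2K$ values $s_j\pm\beta$. There are at most $2^m(2K)^{m/2}$ such subspaces. For each such subspace $F$, the set $A\cap F$ is a union of $U$ quadratic sets of size at most $M+1$. By Milnor's bound, it has at most $2U3^M$ components. Together with (EC.4), this gives

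$$2U3^M\ge\frac{(K/e)^m}{2^m(2K)^{m/2}}=\Big(\frac K{8e^2}\Big)^{m/2}.$$

Since $8e^2<60\le\sqrt K$, (EC.6) follows.

*Step 4: Conclusion.* Take an algebraic $\epsilon$-formulation of size $N$. Its constraints can be written as quadratic equations, with new variables $a$, $b$ and $Y$:

- $u\ge0$ as $u=a^2$;
- $u\in\{0,1\}$ as $u^2=u$;
- $u_0\ge\|\mathbf u\|_2$ as $u_0=a^2$ and $u_0^2=\|\mathbf u\|_2^2+b^2$;
- $X\succeq0$ as $X=YY^T$, with $Y$ lower triangular.

Hence the set $\mathcal B$ of pairs $(\mathbf y,t)$ for which $(\mathbf z(\mathbf y),t)$ extends to a feasible point is a quadratic set of size at most $3N$.

Since $\epsilon\le\Delta/8$, property (i) holds. For the same reason, each $\mathbf y^\pi$ has a feasible $t\le R_0+\Delta/4$, which gives (ii). By (EC.6), $2\cdot3^{3N}\ge K^{\lambda n/32}$, and the theorem follows. □

**Proof of Theorem 3.** We keep the notation of the previous proof, and may again assume $K\ge3600$. We construct a set $\mathcal B$ to which Step 3 of that proof applies.

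*Step 1: A common form for the cones.* Let $\psi_0(r)=\log r$, and let $\psi_\alpha(r)=(r^\alpha-1)/\alpha$ for $0<\alpha\le1/2$. Put

$$g(u,v,w)=v\psi_\alpha(w/v)-u,\qquad\mathcal C_\alpha=\operatorname{cl}\{(u,v,w):v,w>0,\ g(u,v,w)\ge0\}.$$

The function $g$ is concave and positively homogeneous. The interior of $\mathcal C_\alpha$ is $\{v,w,g>0\}$.

The exponential cone is $\mathcal C_0$. In a power cone we may assume $\alpha\le1/2$, by exchanging $v$ and $w$. Membership is then equivalent to the two constraints $((\pm u-v)/\alpha,v,w)\in\mathcal C_\alpha$. So the constraints of type (c) amount to at most $N$ constraints

$$(u_j,v_j,w_j)\in\mathcal C_{\alpha_j},$$

where $u_j,v_j,w_j$ are linear functions of the vector $\boldsymbol\zeta\in\mathbb R^N$ of all variables. We write $g_j(\boldsymbol\zeta)$ for the corresponding value of $g$.

*Step 2: The analytic center.* For each balanced $\pi$, choose a feasible point $\boldsymbol\zeta^\pi$ with losses $\mathbf z(\mathbf y^\pi)$ and $t\le R_0+\Delta/4$. Sort these points into at most $2^N$ classes according to the values of the binary variables. Fix a class, and let $Z$ be its convex hull. Every point of $Z$ is feasible and has $t\le R_0+\Delta/4$.

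Call constraint $j$ *regular* if $(u_j,v_j,w_j)$ lies in the interior of $\mathcal C_{\alpha_j}$ at some point of $Z$. If it is not regular, the image of $Z$ lies in a supporting plane of the cone. The intersection of that plane with the cone is a closed convex cone of dimension at most two. It is therefore described by linear equations and at most two linear inequalities, and we replace constraint $j$ by these.

Let $E\le N$ be the number of regular constraints. From now on, $j$ ranges over these. On the relative interior of $Z$, all of $v_j,w_j,g_j$ are positive. They are bounded above on $Z$, because $Z$ is compact and $g_j\le w_j-v_j-u_j$. Hence

$$\sum_j(\log v_j+\log w_j+\log g_j)$$

attains its maximum over $Z$ at a point $\mathbf c$ where all these quantities are positive. If $E=0$, let $\mathbf c$ be any point of $Z$.

Let $T_j$ be the derivative of $g_j$ at $\mathbf c$, viewed as a linear function of $\boldsymbol\zeta$. By homogeneity and concavity, $T_j(\mathbf c)=g_j(\mathbf c)$, and $T_j\ge g_j$ wherever $v_j,w_j>0$. In particular, $T_j\ge0$ at all feasible points. First-order optimality of $\mathbf c$ gives

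$$\sum_j\Big(\frac{v_j(\boldsymbol\zeta)}{v_j(\mathbf c)}+\frac{w_j(\boldsymbol\zeta)}{w_j(\mathbf c)}+\frac{T_j(\boldsymbol\zeta)}{g_j(\mathbf c)}\Big)\le3E\qquad\text{for all }\boldsymbol\zeta\in Z. \tag{EC.7}$$

All the ratios are non-negative.

Call a vector $(\kappa_j)$ of $E$ positive integers a *profile* if $\sum_j\kappa_j\le4E$. There are $\binom{4E}{E}\le2^{4N}$ profiles. By (EC.7), each $\boldsymbol\zeta^\pi$ in the class has a profile such that, for every $j$, its three ratios with index $j$ are at most $\kappa_j$.

*Step 3: Moving towards the center.* Let $\eta=\beta^2/8$ and $\tilde{\boldsymbol\zeta}=(1-\eta)\boldsymbol\zeta^\pi+\eta\mathbf c$. Let $\tilde{\mathbf y}$ and $\tilde t$ be the free losses and the objective value of this point.

On $Z$, the free losses lie in $[\frac14,\frac34]$ and have a constant sum. Hence $\|\tilde{\mathbf y}-\mathbf y^\pi\|_\infty\le\eta/2\le\beta$, and the linear part of $P$ is the same at both points. It follows that

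$$P(\tilde{\mathbf y})-P(\mathbf y^\pi)\ge\omega\langle\mathbf y^\pi,\tilde{\mathbf y}-\mathbf y^\pi\rangle\ge-\frac{\omega m\eta}2=-\frac{n\Delta}4.$$

Therefore

$$\tilde{\mathbf y}\in Q_\pi,\qquad n\tilde t-P(\tilde{\mathbf y})\le\Gamma_0+n\Delta/2. \tag{EC.8}$$

Now fix a regular constraint and drop its index. Let $r_0=w(\mathbf c)/v(\mathbf c)$. At points with $v,w>0$, define $r$ and $e$ by

$$w=r_0\,r\,v,\qquad T=r_0^\alpha\,e\,v. \tag{EC.9}$$

Since $\psi_\alpha(r_0r)=r_0^\alpha\psi_\alpha(r)+\psi_\alpha(r_0)$, we have

$$T-g=r_0^\alpha\,v\,D(r),\qquad\text{where }D(r)=r-1-\psi_\alpha(r).$$

For such points, membership in the cone is thus equivalent to $e\ge D(r)$.

Put $\tau=\eta/\kappa\le1/16$, where $\kappa$ comes from the profile of $\boldsymbol\zeta^\pi$. At $\tilde{\boldsymbol\zeta}$, the ratios $v/v(\mathbf c)$ and $w/w(\mathbf c)$ lie in $[\eta,\kappa]$. Also $T\le\kappa g(\mathbf c)$ there, and $g\ge\eta g(\mathbf c)$ by concavity. Hence $g\ge\tau T\ge\tau(T-g)$, and so

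$$r\in[\tau,1/\tau]\quad\text{and}\quad e\ge(1+\tau)D(r)\qquad\text{at }\tilde{\boldsymbol\zeta}. \tag{EC.10}$$

*Step 4: Replacing the cones.* For each class and each profile, replace every regular constraint by

- the equation $va^2=1$, with a new variable $a$, which forces $v>0$;
- the equations (EC.9), with new variables $r$ and $e$;
- one of the conditions $(r,e)\in S_1$ or $(r,e)\in S_2$, where the sets come from Lemma EC.1.1 with $\tau=\eta/\kappa_j$.

Encode the other constraints as in the proof of Theorem 2, and impose $\mathbf z=\mathbf z(\mathbf y)$. Let $\mathcal B$ be the union of the projections onto $(\mathbf y,t)$, over all classes, all profiles and all choices between $S_1$ and $S_2$.

Each of these systems implies the original constraints, so $\mathcal B$ has property (i). By (EC.10) and Lemma EC.1.1, each point $\tilde{\boldsymbol\zeta}$ extends to a solution of one of the systems. So (EC.8) gives property (ii).

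The number of systems is $U\le2^N\cdot2^{4N}\cdot2^N$. Since $\log\log(\kappa/\eta)\le\log\log(1/\eta)+\kappa$, each system has size

$$M=O\Big(N+\sum_j\log\log\frac{\kappa_j}\eta\Big)=O\Big(N\log\log\frac1\eta\Big).$$

By (EC.3), this is $O(N\log\log K)$, with a constant depending only on $\lambda$ and $\Lambda$. Now (EC.6) gives $n\log K=O(N\log\log K)$, which proves the theorem. □

The last proof used the following two lemmas.

**Lemma EC.1.1.** *Let $\alpha\in[0,1/2]$, $\tau\in(0,1/16]$ and $D(r)=r-1-\psi_\alpha(r)$. There are quadratic sets $S_1,S_2\subset\mathbb R^2$ of size $O(\log\log(1/\tau))$, with an absolute constant, such that*

$$\{(r,e):\tau\le r\le1/\tau,\ e\ge(1+\tau)D(r)\}\subset S_1\cup S_2\subset\{(r,e):r>0,\ e\ge D(r)\}.$$

*Proof.* We have $D(1)=D'(1)=0$ and $D''(r)=(1-\alpha)r^{\alpha-2}$. Put $q(r)=(1-\alpha)(r-1)^2/2$. For $|r-1|\le\tau^2$, Taylor's theorem gives

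$$(1-3\tau^2)q(r)\le D(r)\le(1+3\tau^2)q(r).$$

Since $(1+3\tau^2)/(1-3\tau^2)\le1+\tau$, this range of $r$ is handled by

$$S_1=\{(r,e):|r-1|\le\tau^2,\ e\ge(1+3\tau^2)q(r)\}.$$

For $|r-1|\ge\tau^2$, convexity gives $D(r)\ge\tau^4/5$, and hence $\tau D(r)\ge2\tau^6$. Write $x=r-1-e$. It suffices to find a condition on $r\in[\tau,1/\tau]$ and $x$ that implies $x\le\psi_\alpha(r)$ and is implied by $x\le\psi_\alpha(r)-2\tau^6$. Let $\mathcal L$ be the function of Lemma EC.1.2.

Suppose first that $\alpha\le\tau^7$. Then $|\alpha\log r|\le1$, so

$$0\le\psi_\alpha(r)-\log r\le\alpha\log^2r\le\tau^6.$$

The condition $x\le\mathcal L(r)-\tau^{14}$ therefore has both properties.

If $\alpha>\tau^7$, we require that some $s\in[\tau,1/\tau]$ satisfies

$$\mathcal L(s)\le\alpha\mathcal L(r)-2\tau^{14},\qquad x\le(s-1)/\alpha.$$

The first inequality implies $s\le r^\alpha$, so $x\le\psi_\alpha(r)$. Conversely, $s=r^\alpha\exp(-4\tau^{14})$ lies in $[\tau,1/\tau]$ and satisfies the first inequality. For this $s$,

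$$\frac{s-1}\alpha\ge\psi_\alpha(r)-\frac{4\tau^{14}r^\alpha}\alpha\ge\psi_\alpha(r)-4\tau^{13/2}\ge\psi_\alpha(r)-\tau^6.$$

In both cases, the condition defines a quadratic set $S_2$ of the required size. □

**Lemma EC.1.2.** *For $\tau\in(0,1/16]$ there is a function $\mathcal L:[\tau,1/\tau]\to\mathbb R$ with $|\mathcal L(r)-\log r|\le\tau^{14}$ whose graph is a quadratic set of size $O(\log\log(1/\tau))$.*

*Proof.* For $x\in(0,1)$, let

$$A_0=1,\qquad B_0=x,\qquad A_{i+1}=\frac{A_i+B_i}2,\qquad B_{i+1}=\sqrt{A_iB_i}.$$

The common limit $\operatorname{ag}(x)$ satisfies $x\le B_i\le\operatorname{ag}(x)\le A_i$. We use the classical expansion [Borwein and Borwein, 1987, Chapters 1 and 7]

$$\frac{\pi}{2\operatorname{ag}(x)}=\log\frac4x+O\Big(x^2\log\frac1x\Big)\qquad(x\to0).$$

Take $x=\tau^q/r\in[\tau^{q+1},\tau^{q-1}]$, where $q$ is an absolute constant large enough to make the error term at most $\tau^{14}/2$.

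The ratios $R_i=B_i/A_i$ satisfy $R_{i+1}=2\sqrt{R_i}/(1+R_i)$. Hence

$$R_{i+1}\ge\sqrt{R_i},\qquad1-R_{i+1}\le(1-R_i)^2.$$

The first inequality brings $R_i$ above $1/2$ within $O(\log\log(1/\tau))$ steps. The second then gives $1-R_J\le\tau^{q+16}$ for some $J=O(\log\log(1/\tau))$ that does not depend on $r$. Consequently,

$$\Big|\frac1{A_J}-\frac1{\operatorname{ag}(x)}\Big|\le\frac{1-R_J}x\le\tau^{15}.$$

So $\mathcal L(r)=\pi/(2A_J)-\log(4/\tau^q)$ has the required accuracy. Its graph is described by $\tau\le r\le1/\tau$, $A_0=1$, $rB_0=\tau^q$, the relations

$$2A_{i+1}=A_i+B_i,\qquad B_{i+1}^2=A_iB_i,\qquad B_{i+1}\ge0\qquad(0\le i<J),$$

and $2A_J(\mathcal L+\log(4/\tau^q))=\pi$. □

**Proof of Corollary 1.** By Proposition 1, $\mu$ is a fixed multiple of $\delta$ and $0<\nu(h_\delta)\le C\delta$. Multiplying $s$ by a positive constant changes $L_n(s)$ by at most a constant factor. The claims now follow from Theorems 1–3, since every linear formulation is algebraic. □

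**Proof of Corollary 2.** The invertible linear substitution $t'=\bar z+(t-\bar z)/\gamma_n$ preserves the size and the type of a formulation. It turns formulations satisfying (11) into $\epsilon_n$-formulations of $\rho_h$ with $h(p)=2p-p^2$ and $\epsilon_n\to0$, and conversely.

This $h$ satisfies Assumption 1 with $\mu=2$ and $\lambda=\Lambda=1$. Since $L_n(2/\epsilon_n)\to\infty$, Theorem 3 gives $N_n/n\to\infty$. For the converse, apply Theorem 1 with $\epsilon_n\to0$ so slowly that $L_n(2/\epsilon_n)=o(N_n/n)$. □

## References

Carlo Acerbi and Prospero Simonetti. Portfolio optimization with spectral measures of risk, 2002. arXiv:cond-mat/0203607.

Miklós Ajtai, János Komlós, and Endre Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 3(1):1–19, 1983.

Kenneth E. Batcher. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*, pages 307–314, 1968.

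Michael Ben-Or. Lower bounds for algebraic computation trees. In *Proceedings of the 15th ACM Symposium on Theory of Computing*, pages 80–86, 1983.

Aharon Ben-Tal and Arkadi Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2):193–205, 2001.

Aharon Ben-Tal, Dick den Hertog, Anja De Waegenaere, Bertrand Melenberg, and Gijs Rennen. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, 59(2):341–357, 2013.

Dimitris Bertsimas and David B. Brown. Constructing uncertainty sets for robust linear optimization. *Operations Research*, 57(6):1483–1495, 2009.

Avinash Bhardwaj. Rank-sensitive vertex bounds for semidefinite lifts, 2026. arXiv:2610.04498.

Jonathan M. Borwein and Peter B. Borwein. *Pi and the AGM*. Wiley, 1987.

Richard P. Brent. Fast multiple-precision evaluation of elementary functions. *Journal of the ACM*, 23(2):242–251, 1976.

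John Duchi and Hongseok Namkoong. Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 20(68):1–55, 2019.

Hamza Fawzi, James Saunderson, and Pablo A. Parrilo. Semidefinite approximations of the matrix logarithm. *Foundations of Computational Mathematics*, 19:259–296, 2019.

Hamza Fawzi, João Gouveia, Pablo A. Parrilo, James Saunderson, and Rekha R. Thomas. Lifting for simplicity: Concise descriptions of convex sets. *SIAM Review*, 64(4), 2022.

Michel X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153(1):5–11, 2015.

Guanyu Jin, Roger J. A. Laeven, and Dick den Hertog. Robust optimization of rank-dependent models with uncertain probabilities, 2025. arXiv:2502.11780.

Guanyu Jin, Roger J. A. Laeven, and Henry Lam. A new distributionally robust optimization model based on maxiance regularization. Manuscript, n.d.

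Volker Kaibel and Kanstantsin Pashkovich. Constructing extended formulations from reflection relations. In *Integer Programming and Combinatorial Optimization*, pages 287–300, 2011.

John Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15(2):275–280, 1964.

Yurii Nesterov and Arkadii Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

R. Tyrrell Rockafellar and Stanislav Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3):21–41, 2000.

Yosef Yomdin and Georges Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer, 2004.
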